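# A Three-Halves Law for the Bounded Rationality Advantage

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Xia and Kong (2026) showed that a majority vote of $n$ quantal-response experts can outperform the best aggregation of $n$ perfectly rational experts. We determine how large this advantage can be. We use their model, with a binary state, conditionally i.i.d. signals, sincere reports and utility $\pm1$. The signal structure, including the prior, may depend on $n$.

Maximized over structures and rationality levels, the advantage is $1-(1+o(1))(\ln n)^{3/4}/(\sqrt\pi\,(2n)^{1/4})$. The noisy majority can therefore be almost always right while the rational group barely beats a coin.

We then enlarge the rational group. At rationality level $\lambda$, any group of at least $\min\{12n^{3/2},\,1.4(\lambda+1)n\}$ rational experts holds the advantage to at most $1/2$ on every structure. No choice of group size can replace $1/2$ by a smaller universal constant. As $n,\lambda\to\infty$, the order $n\min\{\lambda,\sqrt n\}$ is necessary, and we identify the leading constant in each regime.

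With $k\ge3$ states, the accuracy of a noisy plurality can tend to $1$ while rational groups of every size stay arbitrarily close to $1/(k-1)$. This gap is the largest possible.

## 1 Introduction

A software release awaits your approval. Forty thousand testers have each tried it once and answered SHIP or HOLD. A bad build crashes for 2% of testers, and a good build never crashes. Testers who see no crash are left almost exactly undecided. One in a hundred leans slightly toward shipping, and the rest lean, far more faintly, toward holding. Would you want these testers to be perfectly rational?

A perfectly rational tester follows even the faintest lean. A slightly noisy tester reacts to a crash and to the slight lean, but in effect tosses a coin on the faint one. The normal approximation gives the following rounded figures.

| Testers | SHIP rate, good build | SHIP rate, bad build | Group accuracy |
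|---|---|---|---|
| Rational, best aggregator | 1.00% | 0.98% | 58% |
| Noisy, majority vote | 50.5% | 49.5% | 98% |

You would need about four million rational testers to match the forty thousand noisy ones.

Huang, Xia and Kong (2026) call this kind of reversal the *bounded rationality advantage*. They prove that it exists for $n\ge2$ experts under the best aggregator, and for $n\ge3$ under majority voting. Their theorem does not bound its size. Their example gives utility $0.5077$ against $0.5$ for two experts, and its advantage under majority voting vanishes as $n$ grows. We ask how large the advantage can be, and how many rational experts it takes to contain it.

### 1.1 Summary of Results

The advantage is a difference of expected utilities and, with two states, is at most $1$. Unless stated otherwise, it is maximized over all conditionally i.i.d. signal structures and all priors.

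- **Largest Advantage.** For equal group sizes and the best rationality level, the advantage of majority voting falls short of $1$ by $\Theta((\log n)^{3/4}n^{-1/4})$. If the noisy group is also aggregated optimally, the shortfall is $\Theta(\sqrt{\log n/n})$. We find both leading constants.

- **Three-Halves Law.** Holding the advantage of majority voting to $1/2$ at every rationality level takes $\Theta(n^{3/2})$ rational experts. At level $\lambda$ it takes $\Theta(n\min\{\lambda,\sqrt n\})$ as $n,\lambda\to\infty$. The upper bounds are explicit and hold for all $n$ and $\lambda$.

- **Role of the Prior and of the Number of States.** For equal group sizes and a fixed prior $\mu\ne1/2$, the largest advantage of majority voting tends to $\min\{\mu,1-\mu\}$. At $\mu=1/2$ it tends to $0$. With $k\ge3$ states, the largest accuracy gap of plurality voting over an unlimited rational group is $1-1/(k-1)$.

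The main tool is a sharp inequality. If a noisy vote favors the truth by a small margin $g$ in both states, then the two conditional laws of a rational vote are at Bhattacharyya angle at least about $g^{3/2}$. A structure with three signals attains this bound asymptotically.

### 1.2 Related Work

**Information Aggregation.** The closest work is Huang, Xia and Kong (2026), from which we take the model and the question. They build on the robust aggregation framework of Arieli, Babichenko and Smorodinsky (2018), whose lower bounds include structures with posteriors $0$ and $1/2$. Structures on which rational experts always agree are worst cases in Pan, Chen and Kong (2023), and they drive the example of Huang, Xia and Kong. We borrow this device to show that $1/2$ cannot be lowered. Exceeding $1/2$ requires a different construction.

**Bounded Rationality and Voting.** Quantal response is due to McKelvey and Palfrey (1995). Austen-Smith and Banks (1996) showed that sincere votes need not be informative. Measuring an advantage by the number of extra participants that offsets it follows Bulow and Klemperer (1996).

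**Detection from One-Bit Reports.** The ability of noise to improve a fixed threshold detector is known as stochastic resonance (Gammaitoni et al., 1998; Chen et al., 2007). When the quantizers can be designed, likelihood-ratio thresholds are optimal (Tsitsiklis, 1993). Pensia, Jog and Loh (2022) show that the best one-bit quantizer costs at most a logarithmic factor in samples. They also record that Scheffé's test, which corresponds to rational reporting under a uniform prior, can square the sample complexity. Those results compare one-bit reports with raw signals. We use the same classical Hellinger estimates to compare two prescribed kinds of one-bit report.

## 2 Model Setup

The state is $\omega\in\{0,1\}$, with prior $\mu=\Pr[\omega=1]$. Experts receive signals $S_i$ that are i.i.d. conditional on $\omega$. A *signal structure* $\theta\in\Theta^{ciid}$ consists of the prior and the two conditional laws of one signal, so it can be used with a group of any size.

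An expert with posterior $p=\Pr[\omega=1\mid S_i]$ and rationality level $\lambda\in[0,\infty)$ reports $1$ with probability

$$\psi_\lambda(p)=\frac1{1+e^{2\lambda(1-2p)}}=\frac{1+\tanh(\lambda(2p-1))}2 .$$

Experts randomize independently. A perfectly rational expert uses $\psi_\infty$, which reports the more likely state and breaks ties with a fair coin.

### 2.1 Decision Aggregation

An aggregator $f$ maps the number of reports equal to $1$ to a possibly random guess. A correct guess earns $1$ and a wrong guess earns $-1$. We compare three expected utilities:

- $\mathrm{Maj}_n(\theta,\lambda)$ is that of majority voting over $n$ experts of level $\lambda$, with fair tie-breaking.
- $\mathrm{Opt}_n(\theta,\lambda)$ is that of the omniscient aggregator, the best $f$ given $\theta$ and $\lambda$.
- $\mathrm{Rat}_N(\theta)=\mathrm{Opt}_N(\theta,\infty)$ is that of the omniscient aggregator over $N$ perfectly rational experts.

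**Advantage.** Define

$$\mathrm{Adv}(n,N,\lambda)=\sup_{\theta\in\Theta^{ciid}}\big[\mathrm{Maj}_n(\theta,\lambda)-\mathrm{Rat}_N(\theta)\big].$$

This is at most $1$. It is nonincreasing in $N$, since the count is a sufficient statistic and extra reports can be ignored. Huang, Xia and Kong prove that $\sup_\lambda\mathrm{Adv}(n,n,\lambda)>0$ for $n\ge3$.

**Catch-Up Size.** Let $N_\tau(n,\lambda)$ be the least $N\geq 1$ with $\mathrm{Adv}(n,N,\lambda)\le\tau$, or $\infty$ if there is none.

Throughout, $\Phi$ is the standard normal distribution function. We write $a\sim b$ for $a/b\to1$ and $a\ll b$ for $a/b\to0$.

## 3 Theoretical Results

We first define the leading constant. For $0<\ell<\infty$, let $t_\ell(w)=\tanh(\ell w)/\min\{\ell,1\}$. Its limits are $t_0(w)=w$ and $t_\infty(w)=1$. For $x,y>0$ and $\tau\in[1/2,1)$, put

$$J_\ell(x,y)=\min\{x,y\}\,\inf_{w>0}\frac{\big(\frac{x+y}2+w\big)^2}{t_\ell(w)},$$

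$$K_\tau(\ell)=\sup\Big\{\frac{z^2}{J_\ell(x,y)}\;:\;x,y,z>0,\ \ \Phi(x)+\Phi(y)-2\Phi(z)\ge\tau\Big\}.$$

At the two ends, $J_0=2(x+y)\min\{x,y\}$ and $J_\infty=\frac14(x+y)^2\min\{x,y\}$.

**Theorem 3.1 (Main Theorem).**

1. **Largest Advantage.** *As $n,\lambda\to\infty$,*
$$1-\mathrm{Adv}(n,n,\lambda)\sim\begin{cases}\sqrt{\dfrac{8\ln\lambda}{\pi\lambda}}&\text{if }\lambda\ll\sqrt{n/\ln n},\\[3mm]\dfrac{(\ln n)^{3/4}}{\sqrt\pi\,(2n)^{1/4}}&\text{if }\lambda\gg\sqrt{n/\ln n}.\end{cases}$$
*The second expression is also asymptotic to $1-\sup_\lambda\mathrm{Adv}(n,n,\lambda)$.*

2. **Catching Up.** *For all $n\ge1$ and $\lambda\ge0$,*
$$N\ge\min\{12n^{3/2},\ 1.4(\lambda+1)n\}\quad\Longrightarrow\quad\mathrm{Adv}(n,N,\lambda)\le\tfrac12 .$$
*For every $\tau<1/2$ and $\lambda_0>0$, once $n$ is large enough, $N_\tau(n,\lambda)=\infty$ for all $\lambda\ge\lambda_0$.*

3. **Three-Halves Law.** *Fix $\tau\in[1/2,1)$. If $n,\lambda\to\infty$ and $\lambda/\sqrt n\to\ell\in[0,\infty]$, then $0<K_\tau(\ell)<\infty$ and*
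$$N_\tau(n,\lambda)\sim K_\tau(\ell)\;n\min\{\lambda,\sqrt n\}.$$
*Moreover, $\max_\lambda N_\tau(n,\lambda)\sim K_\tau(\infty)\,n^{3/2}$.*

For example, a rational group of size $n^{1.49}$ can still trail a noisy majority of size $n$ by $1-o(1)$.

**Proof Sketch of Theorem 3.1.** The full proof, in Appendix A, has three steps.

1. **From Margins to Information.** Suppose a noisy vote favors the truth by a small margin $g$ in each state, and the prior favors state $0$. Noise raises the probability of the worse action to at most $1/2$. Hence, in state $1$, at least a fraction $g$ of rational experts report $1$. Since a rational report is individually optimal, it either separates the states as widely as the noisy one or has at least as large a likelihood ratio. An event of probability $g$ with likelihood ratio about $1+2g$ carries information of order $g^3$.

2. **A Matching Construction.** We use three posteriors: $0$, one just below $1/2$, and one slightly above $1/2$. Optimizing the last one gives the function $J_\ell$.

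3. **From Information to Group Size.** Majority voting needs $g$ of order $n^{-1/2}$. The rational group then needs about $g^{-3}=n^{3/2}$ members. Normal approximation gives the constants.

Huang, Xia and Kong reduce every report structure to one with posteriors in $\{0,p,1\}$. That reduction preserves the reports at a single rationality level, whereas the advantage compares two levels. The reduced family cannot reach the values in Theorem 3.1.

**Observation 3.2.** *If all posteriors of $\theta$ lie in a set $\{0,p,1\}$, then $\mathrm{Maj}_n(\theta,\lambda)-\mathrm{Rat}_n(\theta)\le1/2$ for all $n$ and $\lambda$.*

The next three results vary the aggregator, the prior and the number of states.

**Proposition 3.3 (Omniscient Aggregator).** *As $n\to\infty$, uniformly in $N\ge n$,*
$$1-\sup_{\theta,\lambda}\big[\mathrm{Opt}_n(\theta,\lambda)-\mathrm{Rat}_N(\theta)\big]\sim\sqrt{\ln n/n}.$$

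**Proposition 3.4 (Fixed Prior).** *Fix $\mu\in(0,1)$, and take the supremum of $\mathrm{Maj}_n-\mathrm{Rat}_n$ over all $\lambda$ and all structures with prior $\mu$. As $n\to\infty$, it tends to $\min\{\mu,1-\mu\}$ if $\mu\ne1/2$, and to $0$ if $\mu=1/2$.*

With $k$ states, an expert with posterior $(p_1,\dots,p_k)$ reports $j$ with probability proportional to $e^{2\lambda p_j}$. A rational expert reports a uniformly random most likely state. Aggregators see all $k$ counts, and utilities remain $\pm1$. Let $\mathrm{Plu}_n$ be the utility of plurality voting with uniform tie-breaking.

**Proposition 3.5 (More Than Two States).** *For every $k\ge3$ and every fixed $\lambda\in(0,\infty)$,*
$$\sup_{\theta,n}\Big[\mathrm{Plu}_n(\theta,\lambda)-\sup_N\mathrm{Rat}_N(\theta)\Big]=2-\frac2{k-1}.$$
*For each $\delta>0$, there is one structure on which the accuracy of plurality tends to $1$, while every rational group has accuracy at most $1/(k-1)+\delta$.*

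## 4 Discussion and Future Work

With two states, the advantage of a noisy majority has two parts. An advantage approaching $1/2$ can survive against any number of rational experts, because their reports can be entirely uninformative. Anything above $1/2$ comes from slow learning by the rational group, and $12n^{3/2}$ rational experts remove it. This bound does not depend on the logit form. Its proof applies to any response function that picks the better action with probability at least $1/2$ and treats ties evenly.

These are extremal results. The binary constructions depend on $n$, and their priors approach $1/2$ without being equal to it. We make no claim about how often such structures occur in human or language-model groups. We leave open the exact catch-up constant at a fixed finite $\lambda$, and the comparison with strategic experts.

## A Proofs for Theoretical Results

### A.1 Preliminaries

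If $\mu\in\{0,1\}$ then $\mathrm{Rat}_N=1$, so assume $0<\mu<1$. By relabeling the states we may assume $\mu\le1/2$ whenever convenient. Put

$$V=2\Pr[\omega=1\mid S_i]-1,\qquad b=\mathbb E V=2\mu-1,\qquad \rho=\frac{\mu}{1-\mu},\qquad G=2\Phi-1 .$$

Every law of $V$ on $[-1,1]$ comes from a structure. To obtain the joint law of the state and one signal, draw $V$ and set $\omega=1$ with probability $(1+V)/2$.

Let $q_\omega$ and $r_\omega$ be the probabilities that a quantal and a rational expert, respectively, report $1$ in state $\omega$. Both responses are nondecreasing in $V$, so $q_0\le q_1$ and $r_0\le r_1$. The *margins* $g_1=2q_1-1$ and $g_0=1-2q_0$ satisfy

$$(1+b)g_1=\mathbb E[(1+V)\tanh\lambda V],\qquad(1-b)g_0=-\mathbb E[(1-V)\tanh\lambda V].\tag{1}$$

**The Noisy Majority.** Let $H_n(g)$ be the expected sign of a sum of $n$ independent $\pm1$ variables with mean $g$. Then

$$\mathrm{Maj}_n=\mu H_n(g_1)+(1-\mu)H_n(g_0).\tag{2}$$

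We use three standard facts.

- **(H1)** $H_n$ is odd and increasing, and $H_n(g)\le g\sqrt n$ for $g\ge0$. Indeed, for $n=2m+1$ we have $H_n'(g)=n\binom{2m}m4^{-m}(1-g^2)^m\le\sqrt n$, and $H_{2m+2}=H_{2m+1}$.
- **(H2)** $\sup_g|H_n(g)-G(g\sqrt n)|\to0$, by the central limit theorem and monotonicity.
- **(H3)** $1-H_n(g)\le2e^{-ng^2/2}$ for $g\ge0$, by Hoeffding's inequality. If $g\to0$ and $g\sqrt n\to\infty$, then $\ln(1-H_n(g))\sim-ng^2/2$. The matching lower bound follows by integrating $H_n'$ over $[g,g+n^{-1/2}]$.

**The Rational Group.** The Bhattacharyya angle of a rational report is $d=\arcsin\sqrt{r_1}-\arcsin\sqrt{r_0}$. Comparing derivatives gives

$$d\ge r_1-r_0,\qquad d\ge\sqrt{1-r_0}-\sqrt{1-r_1},\qquad d\ge\sqrt{r_1}-\sqrt{r_0}\ge\frac{\sqrt{r_1}}2\Big(1-\frac{r_0}{r_1}\Big),\tag{3}$$

where the last expression requires $r_1>0$. For $r_0<r_1$ we also have

$$\sin d=\sqrt{r_1(1-r_0)}-\sqrt{r_0(1-r_1)}=\frac{r_1-r_0}{\sqrt{r_1(1-r_0)}+\sqrt{r_0(1-r_1)}}.\tag{4}$$

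The Hellinger affinity of the two laws of $N$ reports is $\cos^Nd\le e^{-Nd^2/2}$. Since $\min\{s,t\}\le\sqrt{st}$, the Bayes error is at most half of this. Guessing from the prior earns $|b|$. Hence

$$\mathrm{Rat}_N\ge\max\{|b|,\ 1-e^{-Nd^2/2}\}.\tag{5}$$

**Links Between the Two Reports.** Pointwise, $\psi_\infty/2\le\psi_\lambda\le(1+\psi_\infty)/2$. Therefore

$$\frac{r_\omega}2\le q_\omega\le\frac{1+r_\omega}2,\qquad\text{and in particular}\qquad r_1\ge g_1,\quad1-r_0\ge g_0.\tag{6}$$

The rational report maximizes $\rho\Pr[\text{report }1\mid\omega=1]-\Pr[\text{report }1\mid\omega=0]$ over all reporting rules. Comparing it with the constant report $0$ and with the quantal report gives

$$r_0\le\rho r_1,\qquad q_1-q_0\le r_1-r_0+(1-\rho)(q_1-r_1).\tag{7}$$

**Lemma A.1 (Normal Approximation).** *Along any sequence with $N\min\{r_1,1-r_0\}\to\infty$, and with $z=d\sqrt N$,*
$$(1-o(1))\,G(z)\le\mathrm{Rat}_N\le(1+o(1))\,G(z)+|b| .$$

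*Proof.* It suffices to treat subsequences on which $z\to\infty$ or $z$ is bounded. The first case follows from (5).

Suppose $z$ is bounded. By (3), $r_0\sim r_1$ and $1-r_0\sim1-r_1$. So $\sigma^2=Nr_1(1-r_1)\to\infty$, and the mean value theorem gives $N(r_1-r_0)=(2+o(1))z\sigma$.

We use the local limit theorem in the following form (see Pitman, 1997). A binomial variable $B$ with variance $s^2$ satisfies
$$\sup_j\big|s\Pr[B=j]-\Phi'((j-\mathbb EB)/s)\big|=O(1/s),$$
with an absolute constant. Let $a_\omega(j)=\Pr[\mathrm{Bin}(N,r_\omega)>j]$. Uniformly in $j$,

$$a_1(j)-a_0(j)=\int_{r_0}^{r_1}N\Pr[\mathrm{Bin}(N-1,r)=j]\,dr=\Phi\Big(\frac{j-Nr_0}\sigma\Big)-\Phi\Big(\frac{j-Nr_1}\sigma\Big)+o(z).$$

This is at most $G(z)+o(z)$, and it equals $G(z)+o(z)$ at $j^*=\lfloor N(r_0+r_1)/2\rfloor$. Also $z=O(G(z))$.

Since the likelihood ratio is monotone, $\max_j(a_1(j)-a_0(j))$ is the total variation distance between the two count laws $P_0,P_1$. The utility $\mathrm{Rat}_N=\|\mu P_1-(1-\mu)P_0\|_1$ exceeds this distance by at most $|b|$. This proves the upper bound.

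Guessing $1$ when the count exceeds $j^*$ earns $a_1-a_0+b(a_0+a_1-1)$, evaluated at $j^*$. The central limit theorem gives $a_0+a_1\to1$. Since $|b|\le\mathrm{Rat}_N$, the lower bound follows. ∎

### A.2 From Margins to Information

**Lemma A.2.** *If $g=\min\{g_0,g_1\}>0$, then*
$$\text{(a)}\quad d\ge\frac{g_0+g_1}2\cdot\frac{\sqrt g}{1+g},\qquad\qquad\text{(b)}\quad d^2\ge\frac{2g_0g_1}{\lambda+1}.$$

*Proof.* (a) Assume $\rho\le1$, and let $\Delta=q_1-q_0=(g_0+g_1)/2$. If $r_1\ge q_1$, then (3) and (7) give $d\ge r_1-r_0\ge\Delta$, which suffices.

Otherwise, the first part of (7) gives $1-\rho\le1-r_0/r_1$. Substituting this into the second part yields $\Delta\le q_1(1-r_0/r_1)$. By (3) and (6),
$$d\ge\frac{\Delta\sqrt{r_1}}{2q_1}\ge\frac{\Delta\sqrt{g_1}}{1+g_1}.$$
The claim follows because $\sqrt t/(1+t)$ increases on $[0,1]$.

(b) Let
$$P=\mathbb EV^+=\mu r_1-(1-\mu)r_0,\qquad Q=\mathbb EV^-=(1-\mu)(1-r_0)-\mu(1-r_1).$$
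By Cauchy–Schwarz,
$$\sqrt{\mu(1-\mu)r_1(1-r_0)}=\sqrt{\big((1-\mu)r_0+P\big)\big(\mu(1-r_1)+Q\big)}\ge\sqrt{\mu(1-\mu)r_0(1-r_1)}+\sqrt{PQ}.$$
So (4) gives $d^2\ge PQ/(\mu(1-\mu))$.

Since $(1+v)\tanh\lambda v\le(\lambda+1)v^+$ on $[-1,1]$, equation (1) gives
$$P\ge\frac{2\mu g_1}{\lambda+1},\qquad Q\ge\frac{2(1-\mu)g_0}{\lambda+1}.$$
It also gives $\mu g_1+(1-\mu)g_0=\mathbb E[V\tanh\lambda V]\le P+Q$. Hence $P\ge\mu g_1$ or $Q\ge(1-\mu)g_0$. In either case $PQ\ge2\mu(1-\mu)g_0g_1/(\lambda+1)$. ∎

The next lemma finds the smallest possible angle asymptotically. For $\gamma_0,\gamma_1>0$ with mean $\bar\gamma$, define

$$D_\lambda(\gamma_0,\gamma_1)^2=\min\{\gamma_0,\gamma_1\}\cdot\min_{w>0}\frac{(\bar\gamma+w)^2}{\tanh\lambda w}.$$

The minimum is attained in $(0,\bar\gamma]$, because both $(\bar\gamma+w)^2/w$ and $w/\tanh\lambda w$ increase for $w\ge\bar\gamma$.

**Lemma A.3 (Sharp Trade-off).** *Let $\lambda\to\infty$ and $\gamma_0,\gamma_1\to0^+$, and write $D=D_\lambda(\gamma_0,\gamma_1)$.*

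*(a) Any structures with $g_0\ge\gamma_0$ and $g_1\ge\gamma_1$ have $d\ge(1-o(1))D$.*

*(b) There are three-signal structures with $g_0\sim\gamma_0$, $g_1\sim\gamma_1$, $|b|\sim\bar\gamma$ and $d\sim D$.*

*Proof.* Take $w=\bar\gamma$ and use $\tanh t\ge\frac12\min\{t,1\}$. This gives $D^2\le8\min\{\gamma_0,\gamma_1\}\,\bar\gamma\max\{1/\lambda,\bar\gamma\}$, so

$$D=o(\bar\gamma),\qquad D^2=o(\min\{\gamma_0,\gamma_1\}).\tag{8}$$

(a) We may assume $d\le D$ and $\rho\le1$. By (3) and (7), $q_1-q_0\le d+(1-\rho)q_1$. Since $q_1-q_0\ge\bar\gamma\gg d$,
$$1-\rho\ge(1-o(1))\Big(1-\frac{q_0}{q_1}\Big)\ge(1-o(1))\Big(1-\frac{1-\gamma_0}{1+\gamma_1}\Big)=(2-o(1))\bar\gamma .$$

Let $\alpha$ be the probability that a rational expert reports $1$, and let $w$ be the mean of $V$ on that event. Both are positive because $g_1>0$. We have

$$r_1=\frac{\alpha(1+w)}{1+b},\qquad r_0=\frac{\alpha(1-w)}{1-b}.\tag{9}$$

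Thus $r_0/r_1=\rho(1-w)/(1+w)$, and (3) gives

$$d\ge\sqrt{r_1}\;\frac{w+(1-w)(1-\rho)/2}{1+w}\ge(1-o(1))\sqrt{r_1}\;\frac{w+\bar\gamma}{1+w}.\tag{10}$$

Since $r_1\ge\gamma_1$, (8) and (10) force $w\to0$. As $\lambda\to\infty$, it follows that $w=o(\tanh\lambda w)$.

In the first identity of (1), drop the nonpositive contribution of the rational report $0$. On the remaining event $V\ge0$, so Jensen's inequality gives $(1+b)g_1\le\alpha(\tanh\lambda w+w)$. By (9), $r_1\ge(1-o(1))\gamma_1/\tanh\lambda w$. Substituting into (10) proves (a).

(b) Relabel so that $\gamma_1\le\gamma_0$. Let $w\le\bar\gamma$ attain the minimum defining $D$. Put $\alpha=\gamma_1/\tanh\lambda w$ and $\varepsilon=\gamma_1^2/\lambda$. Then $\alpha(\bar\gamma+w)^2=D^2$, so $\alpha\to0$ by (8). Use the following law of $V$.

| Value of $V$ | $-1$ | $-\varepsilon$ | $w$ |
|---|---|---|---|
| Probability | $\bar\gamma$ | $1-\bar\gamma-\alpha$ | $\alpha$ |

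Here $b=\alpha w-\bar\gamma+O(\varepsilon)\sim-\bar\gamma$. By (1),
$$(1+b)g_1=\gamma_1(1+w)+O(\gamma_1^2),\qquad(1-b)g_0=2\bar\gamma\tanh\lambda-\gamma_1(1-w)+O(\gamma_1^2).$$
Hence $g_1\sim\gamma_1$ and $g_0\sim\gamma_0$. By (9), $r_0\sim r_1\sim\alpha\to0$ and
$$r_1-r_0=\frac{2\alpha(w-b)}{1-b^2}\sim2\alpha(w+\bar\gamma).$$
Therefore $d\sim(r_1-r_0)/(2\sqrt\alpha)\sim D$. ∎

### A.3 Largest Advantage

*Proof of Theorem 3.1, part 1.* Let $L=\min\{\lambda,\sqrt n\}$, $\gamma=\sqrt{\ln L/n}$, $D=D_\lambda(\gamma,\gamma)$ and $\zeta=D\sqrt n$. Since $\tanh t\le\min\{t,1\}$, we have $D^2\ge\max\{4\gamma^2/\lambda,\gamma^3\}$.

- If $\lambda\ll\sqrt{n/\ln n}$, then $\lambda\gamma\to0$. Taking $w=\gamma$ shows $D^2\sim4\gamma^2/\lambda$, so $\zeta^2\sim4\ln\lambda/\lambda$.
- If $\lambda\gg\sqrt{n/\ln n}$, then $\lambda\gamma\to\infty$. Taking $w=\sqrt{\gamma/\lambda}$ shows $D^2\sim\gamma^3$, so $\zeta^2\sim(\frac12\ln n)^{3/2}/\sqrt n$.

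In both cases $\zeta=L^{-1/2+o(1)}$ and $L^{-1/2}+\gamma=o(\zeta)$. We must show that the infimum of the shortfall $1-\mathrm{Maj}_n+\mathrm{Rat}_n$ is asymptotic to $\sqrt{2/\pi}\,\zeta\sim G(\zeta)$.

Fix $\eta\in(0,1)$. From the definition, $D_\lambda(c\gamma,c\gamma)$ is at most $c^{3/2}D$ for $c\ge1$ and at least $c^{3/2}D$ for $c\le1$.

**Construction.** Apply Lemma A.3(b) with both targets equal to $(1+\eta)\gamma$. By (H3), $1-\mathrm{Maj}_n\le2L^{-1/2}=o(\zeta)$. Lemma A.1 applies by (6), since $n\gamma\to\infty$. It gives
$$\mathrm{Rat}_n\le(1+\eta)^{3/2}\sqrt{2/\pi}\,\zeta+o(\zeta).$$

**Converse.** It suffices to consider structures with shortfall at most $\zeta$. For these, $|b|\le\zeta\to0$, so (2) gives $1-H_n(g_\omega)\le3\zeta$ in both states. By (H3),
$$1-H_n((1-\eta)\gamma)=L^{-(1-\eta)^2/2+o(1)}\gg\zeta .$$
Both margins are therefore at least $(1-\eta)\gamma$. Lemmas A.3(a) and A.1 give
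$$\mathrm{Rat}_n\ge(1-\eta)^{3/2}\sqrt{2/\pi}\,\zeta-o(\zeta).$$
Letting $\eta\to0$ proves both formulas.

For an arbitrary sequence of rationality levels, repeat the converse with $L=\sqrt n$ and $\zeta=\sqrt{n\gamma^3}$. In place of Lemma A.3(a), use the bound $d\ge g^{3/2}/(1+g)$ from Lemma A.2(a), which holds for every $\lambda$ and increases in $g$. This proves the statement about $\sup_\lambda$. ∎

### A.4 Catching Up

**Lemma A.4.** *Suppose $\mathrm{Maj}_n-\mathrm{Rat}_N>1/2$. Put $u=\mathrm{Rat}_N$ and $h_\omega=H_n(g_\omega)$. Then*
$$h_0+h_1>1+u,\qquad\min\{h_0,h_1\}\ge h_0h_1>u,\qquad Nd^2\le(4\ln2)\,u .$$

*Proof.* If some $h_\omega\le0$, then (2) and (5) give $\mathrm{Maj}_n\le(1+|b|)/2\le\frac12+u$, a contradiction. So $h_0,h_1\in(0,1]$, and
$$\tfrac12+u<\mathrm{Maj}_n=\frac{h_0+h_1}2+\frac b2(h_1-h_0)\le\frac{h_0+h_1+u}2 .$$
This is the first claim. The second follows from $h_0h_1\ge h_0+h_1-1$.

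Finally, $0\le u<1/2$, so convexity gives $4^{-u}\le1-u$. By (5), $1-u\le e^{-Nd^2/2}$, and the third claim follows. ∎

*Proof of Theorem 3.1, part 2.* Suppose a structure has advantage greater than $1/2$. By (H1), $g_\omega\ge h_\omega/\sqrt n$. Lemmas A.2 and A.4 then give
$$d^2>\frac{(1+u)^2}{4n}\cdot\frac{u/\sqrt n}{(1+u/\sqrt n)^2}\ge\frac u{4n^{3/2}},\qquad d^2>\frac{2u}{(\lambda+1)n}.$$
In particular $d>0$, so $u>0$. Combining these bounds with $Nd^2\le(4\ln2)u$ gives
$$N<(16\ln2)\,n^{3/2}<12n^{3/2},\qquad N<(2\ln2)(\lambda+1)n<1.4(\lambda+1)n .$$
This proves the first assertion.

For the second, take $0<\varepsilon<\gamma<1$. Let $\theta_{\gamma,\varepsilon}$ be the structure with $V\in\{-1,-\varepsilon\}$ and $\mathbb EV=-\gamma$. Rational experts always report $0$, so $\mathrm{Rat}_N=\gamma$ for every $N$. As $\varepsilon\to0$, (1) gives $g_1\to0$ and $g_0\to2\gamma\tanh\lambda/(1+\gamma)$. Thus, for every $N$,

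$$\lim_{\varepsilon\to0}\big[\mathrm{Maj}_n-\mathrm{Rat}_N\big]=\frac{1+\gamma}2\,H_n\Big(\frac{2\gamma\tanh\lambda}{1+\gamma}\Big)-\gamma.\tag{11}$$

As $n\to\infty$, this tends to $(1-\gamma)/2$ uniformly in $\lambda\ge\lambda_0$. Choose $\gamma$ so that $(1-\gamma)/2>\tau$. ∎

### A.5 Three-Halves Law

*Proof of Theorem 3.1, part 3.* Let $L=\min\{\lambda,\sqrt n\}$. Rescaling $w$ gives

$$nL\,D_\lambda(x/\sqrt n,\,y/\sqrt n)^2=J_{\lambda/\sqrt n}(x,y).\tag{12}$$

The function $J_\ell(x,y)$ is jointly continuous on $[0,\infty]\times(0,\infty)^2$. To see this, put $s=(x+y)/2$ and consider $\sup_{0<w\le s}t_\ell(w)/(s+w)^2$. At finite $\ell$, continuity follows from locally uniform convergence of $t_\ell$. As $\ell\to\infty$, we have $t_\ell\le1$ and $t_\ell\to1$ pointwise, so the supremum tends to $s^{-2}$.

The feasible set defining $K_\tau(\ell)$ is nonempty because $\tau<1$. Hence $K_\tau(\ell)>0$.

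**Lower Bound.** Fix $0<C<K_\tau(\ell)$ and a feasible triple $(x,y,z)$ with $CJ_\ell(x,y)<z^2$. Let $N=\lfloor CnL\rfloor$, and apply Lemma A.3(b) with targets $x/\sqrt n$ and $y/\sqrt n$. By (H2), Lemma A.1 and (12),
$$\mathrm{Maj}_n-\mathrm{Rat}_N\to\Phi(x)+\Phi(y)-2\Phi\Big(\sqrt{CJ_\ell(x,y)}\Big)>\tau .$$
Therefore $\liminf N_\tau/(nL)\ge K_\tau(\ell)$. Together with part 2, this also shows $K_\tau(\ell)\le12$.

**Upper Bound.** Fix $C>0$ and let $N=\lceil CnL\rceil$. Suppose that, along a subsequence, some structures have advantage greater than $\tau$. We show that $C\le K_\tau(\ell)$.

Let $x_n\le y_n$ be the numbers $g_0\sqrt n$ and $g_1\sqrt n$ in increasing order. Lemma A.4 and (H1) give $x_n>u$, $x_n+y_n>1$ and $Nd^2\le3u$. Also $nLd^2\ge x_ny_n/16$. This follows from Lemma A.2(a) when $L=\sqrt n$, and from Lemma A.2(b) when $L=\lambda\ge1$. Hence
$$Cx_ny_n/16\le Nd^2<3x_n,$$
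so $y_n<48/C$.

Pass to a subsequence on which $x_n\to x$ and $y_n\to y<\infty$. Lemma A.4 and (H2) give $G(x)+G(y)\ge1$, so $x>0$.

Taking $\rho\le1$, we get $d\ge\sqrt{g_1}(1-\rho)/2$ from (3), (6) and (7). Thus $(1-\rho)^2=O(\sqrt n/N)\to0$, and $\mathrm{Maj}_n\to\Phi(x)+\Phi(y)-1$.

Put $z=\sqrt{CJ_\ell(x,y)}$. Lemma A.3(a) and (12) give $\liminf d\sqrt N\ge z$, so Lemma A.1 gives $\liminf\mathrm{Rat}_N\ge G(z)$. The triple $(x,y,z)$ is therefore feasible, and $C=z^2/J_\ell(x,y)\le K_\tau(\ell)$.

**Maximum over $\lambda$.** The maximum exists by part 2. Taking $\lambda=n$ shows that it is at least $(K_\tau(\infty)-o(1))n^{3/2}$. By part 2 again, the maximizing levels must tend to infinity. On any subsequence where they satisfy $\lambda/\sqrt n\to\ell$,
$$N_\tau/n^{3/2}\to\min\{\ell,1\}K_\tau(\ell)\le K_\tau(\infty),$$
because $\min\{\ell,1\}\,t_\ell\le1$. ∎

### A.6 Complementary Results

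*Proof of Observation 3.2.* If $p=1/2$, flipping a rational report with probability $\psi_\lambda(0)$ produces a quantal report. So there is no advantage.

By symmetry, it remains to treat $p<1/2$. Let $E$ be the event that $\omega=1$ and no expert has posterior $1$. The rule that guesses $1$ when some rational expert reports $1$ errs only on $E$. So the optimal rational error $e$ is at most $\Pr[E]$. Given $E$, the quantal majority errs with probability at least $1/2$. The advantage is therefore at most $2(e-e/2)=e\le1/2$. ∎

*Proof of Proposition 3.3.* Let $\gamma=\sqrt{\ln n/n}$.

**Construction.** Use $\theta_{\gamma,\varepsilon}$, for which $\mathrm{Rat}_N=\gamma$. Let $\varepsilon\to0$ and then $\lambda\to\infty$, so that $q_1-q_0\to\gamma/(1+\gamma)$. Apply (3) and (5) to the quantal reports. In this limit, $1-\mathrm{Opt}_n$ is at most $\exp(-n\gamma^2/(2(1+\gamma)^2))=o(\gamma)$.

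**Converse.** It suffices to take $N=n$. Suppose $1-\mathrm{Opt}_n+\mathrm{Rat}_n\le c\gamma$ along a subsequence, for a constant $c\in(0,1)$. Assume $\rho\le1$ and put $\delta=(1-\rho)/2$. By (5), $\delta\le|b|\le c\gamma$ and $d=o(n^{-1/2})$.

Write $m(q)=\min\{q,1-q\}$ and $s=q_1(1-q_0)$. From (4) and (6),
$$q_1-r_1\le m(q_1)\le\sqrt s,\qquad r_1-r_0\le4d\sqrt s .$$
So (7) gives $q_1-q_0\le4d\sqrt s+2\delta m(q_1)$. Define
$$\tilde q_0=q_0+\delta m(q_0),\qquad\tilde q_1=q_1-\delta m(q_1).$$
Since $m$ is $1$-Lipschitz,
$$\tilde q_1-\tilde q_0\le4d\sqrt s+\delta(q_1-q_0)\le(8d+2\delta^2)\sqrt s=o(n^{-1/2})\sqrt s .$$
Also $\tilde q_1(1-\tilde q_0)\ge(1-\delta)^2s$. By (4), either $\tilde q_1\le\tilde q_0$, or the angle $\tilde d$ of this pair is $o(n^{-1/2})$. In the latter case the laws of $n$ reports have total variation distance at most $\sqrt{1-\cos^{2n}\tilde d}\to0$.

Choose an optimal aggregator for $(q_0,q_1)$ that is a nondecreasing threshold rule. In either case, its two conditional error probabilities under $(\tilde q_0,\tilde q_1)$ sum to at least $1-o(1)$. So for some state $\omega$, its error event has probability at least $1/3$ under $\tilde q_\omega$.

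The likelihood ratio $R$ of one report under $\tilde q_\omega$ against $q_\omega$ lies in $[1-\delta,1+\delta]$. Under $\tilde q_\omega$, the variable $\ln R$ has mean
$$\mathbb E_{q_\omega}[R\ln R-R+1]\le(1+o(1))\delta^2/2$$
and variance at most $(1+o(1))\delta^2$. By Chebyshev's inequality, the total log-likelihood ratio is at most $(c^2/2+o(1))\ln n$ with probability at least $5/6$.

Changing measure, the true error probability in state $\omega$ is at least $\frac16n^{-c^2/2-o(1)}\gg\gamma$. Since $\mu\to1/2$, this contradicts $1-\mathrm{Opt}_n\le c\gamma$. ∎

*Proof of Proposition 3.4.* Suppose $\mu<1/2$. The lower bound is (11) with $\gamma=1-2\mu$. For the upper bound, pass to a subsequence on which $\sqrt n\min\{g_0,g_1\}$ converges in $[-\infty,\infty]$.

- If the limit is at most $0$, then $\mathrm{Maj}_n\le1-\mu+o(1)$, while $\mathrm{Rat}_n\ge1-2\mu$.
- If the limit is positive, then $d\ge\sqrt{g_1}(1-\rho)/2$ gives $nd^2\to\infty$, so $\mathrm{Rat}_n\to1$.

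The case $\mu>1/2$ is symmetric.

Suppose $\mu=1/2$. Uninformative signals give advantage $0$. For the upper bound, pass to a subsequence on which $\sqrt n(q_1-q_0)\to s\in[0,\infty]$. A centered interval has the largest normal measure for its length, so (H2) gives
$$\mathrm{Maj}_n=\Phi(g_1\sqrt n)-\Phi(-g_0\sqrt n)+o(1)\le G(s)+o(1).$$
This settles the case $s=0$. If $s>0$, note that (7) gives $r_1-r_0\ge q_1-q_0$, and threshold the rational count at $n(r_0+r_1)/2$. Each report has variance at most $1/4$. The central limit theorem, possibly with a degenerate limit, bounds each conditional error by $\Phi(-s)+o(1)$. Hence $\mathrm{Rat}_n\ge G(s)-o(1)$. ∎

*Proof of Proposition 3.5.* Utility equals twice the accuracy minus one, so we work with accuracy.

**Construction.** We may take $\delta$ small. With probability $1-\delta$, the posterior is uniform on states $1,\dots,k-1$. For each $i<k$, with probability $\delta/(k-1)$, it puts mass $2/3$ on state $k$ and $1/3$ on state $i$. Call these the common signal and rare signal $i$. The prior is the mean posterior.

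In a state $i<k$, an expert sees either the common signal or rare signal $i$, with probabilities that do not depend on $i$. A rational expert reports $k$ on every rare signal. Her report therefore has the same law in all states $i<k$. These states have equal priors, and state $k$ has prior $2\delta/3$. So every aggregator has accuracy at most $1/(k-1)+\delta$.

A quantal expert in state $i<k$ reports $i$ strictly more often than any other $j<k$, because of rare signal $i$. For small $\delta$, she also reports $i$ strictly more often than $k$, because of the common signal. In state $k$ she sees only rare signals, so $k$ is strictly her most likely report. By the law of large numbers, the accuracy of plurality tends to $1$.

**Upper Bound.** Group the states of positive prior by the law of the rational report. A rational group identifies the class of the true state with probability tending to $1$ as it grows. Guessing the most likely state in that class gives limiting accuracy at least $1/(k-1)$, unless all $k$ states form one class.

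In that remaining case, the rational report is independent of the state. Let state $1$ have the largest prior $\mu_1$. One rational expert then has accuracy $\mathbb E\max_jp_j\le\mu_1=\mathbb Ep_1$, so $p_1=\max_jp_j$ almost surely. In every state, report $1$ is therefore at least as likely as any other quantal report $j$.

Take a count vector on which $j\neq 1$ can win, and swap the counts of $1$ and $j$. The new vector is at least as likely, and $1$ wins on it with the same probability. Hence plurality selects $j$ with probability at most $1/2$, and its accuracy is at most $\mu_1+(1-\mu_1)/2$. The rational group attains $\mu_1$. The gap is less than $1/2\le1-1/(k-1)$. ∎
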